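# Short Proofs for the Exact Formulations of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xie showed that sparse principal component analysis (SPCA) is equivalent to a mixed-integer semidefinite program (MISDP) built from a factorization of the covariance matrix. We give a direct, self-contained proof of this theorem that needs no disjunctive lifting. We then obtain its closed-form cuts and its $\min\{k,n/k\}$ optimality gap from a weighted average of two scalar bounds, which replaces semidefinite duality. For their mixed-integer linear program (MILP), a single inner product replaces the eigenvalue perturbation argument and yields a smaller error bound. An explicit example shows that the factor $k$ in the optimality gap cannot be reduced.

*Key words:* Sparse PCA, Mixed-Integer Programming, Semidefinite Programming, Optimality Gap

## 1. Introduction

Given a nonzero positive semidefinite $n\times n$ matrix $\boldsymbol A$ and an integer $1\le k\le n$, we consider the problem

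$$\text{(SPCA)}\quad w^*:=\max_{\boldsymbol x\in\mathbb R^n}\left\{\boldsymbol x^\top\boldsymbol A\boldsymbol x:\|\boldsymbol x\|_2=1,\ \|\boldsymbol x\|_0\le k\right\},\tag{1}$$

in which $\|\boldsymbol x\|_0$ counts the nonzero entries of $\boldsymbol x$. Li and Xie [9] recast this nonconvex problem as a mixed-integer convex program in three ways. We take their main theorem to be the first reformulation, [9, theorem 1], on which their branch-and-cut algorithm rests. Its quantitative counterpart is [9, theorem 2]. We prove both and then treat the other two reformulations. Theorems 1–4 below carry the same numbers as in [9].

### 1.1. Summary of Main Contributions and Organization

The proofs use only the Cauchy–Schwarz inequality and the spectral theorem. No result of [9] is assumed.

(i) Section 2 proves that the first MISDP is exact. It then derives one inequality with free weights $\boldsymbol t\in[0,1]^n$. Exactness at binary points, the cuts, and both optimality gaps follow by substituting values of $\boldsymbol t$. We also show that the factor $k$ is tight, a question left open in [9].

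(ii) Section 3 covers the second MISDP for completeness. We claim no novelty there.

(iii) Section 4 shortens the analysis of the MILP, corrects a sign in its stated lower error bound, and improves its upper error bound from $\epsilon\sqrt d$ to $\epsilon(1+\sqrt d)/2$, where $d$ is the rank of $\boldsymbol A$.

Table 1 lists what is removed. Once its quoted lemma is granted, the original proof of Theorem 1 is already brief. The gain there is that the whole argument, with no quoted lemma, takes a few lines. The larger savings are in Theorems 2 and 4.

**Table 1** Ingredients of the proofs

| Result | Proof in [9] | Proof here |
|---|---|---|
| Theorem 1 | A quoted three-part lemma, four intermediate programs, and a disjunctive lifting with $2n$ matrix copies, half of which are then eliminated | An exchange of two maxima, and $\boldsymbol W_i\preceq z_i\boldsymbol X$ |
| Theorem 2 and the cuts | Conic strong duality with interior and boundary cases, bounds on optimal multipliers, and a primal–dual pair | A weighted average of two scalar bounds |
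| Theorem 4 | A chain of residual minimization problems, then location of a nearby eigenvalue | One inner product |

### 1.2. Relevant Literature

**Exact Mixed-Integer Programs.** The only earlier proofs of Theorems 1, 2, and 4 known to us are those of [9], which build on disjunctive programming [2]. The identity in Lemma 1 below is known from Moghaddam et al. [10] and d'Aspremont et al. [6, section 2]. We prove it by exchanging two maxima, a device used for SPCA by Journée et al. [8, section 2.2] and Asteris et al. [1]. The second MISDP strengthens one of Gally and Pfetsch [7], partly with inequalities from [3]. Our proof of its exactness follows Bertsimas et al. [4, theorem 1]. The Rayleigh quotient estimate that we apply to the MILP is a standard tool of numerical linear algebra.

**Convex Relaxations.** The constraints $\boldsymbol 0\preceq\boldsymbol W_i\preceq\boldsymbol X$ appear in the relaxation of penalized SPCA in [6]. The two scalar bounds that we average occur separately in the proof of [9, proposition 1], and our choices of weights correspond to the multipliers chosen in [9]. Our observation is that averaging these bounds makes the dual program unnecessary. Chan et al. [5] construct gap instances for a different semidefinite relaxation. Our instance uses the familiar trick of shrinking inner products by tensor powers.

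**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathcal S^d_+$ is the cone of $d\times d$ positive semidefinite matrices. Fix a factorization $\boldsymbol A=\boldsymbol C^\top\boldsymbol C$, where $\boldsymbol C\in\mathbb R^{d\times n}$ has columns $\boldsymbol c_1,\dots,\boldsymbol c_n$, and put

$$\overline Z:=\Big\{\boldsymbol z\in[0,1]^n:\sum_{i\in[n]}z_i\le k\Big\},\qquad Z:=\overline Z\cap\{0,1\}^n,\qquad \boldsymbol M(\boldsymbol t):=\sum_{i\in[n]}t_i\boldsymbol c_i\boldsymbol c_i^\top .$$

Every positive semidefinite $\boldsymbol X$ can be written as $\sum_r\boldsymbol v_r\boldsymbol v_r^\top$. Hence, for symmetric $\boldsymbol B$ with largest eigenvalue $\lambda_{\max}(\boldsymbol B)$,

$$\operatorname{tr}(\boldsymbol B\boldsymbol X)=\sum_r\boldsymbol v_r^\top\boldsymbol B\boldsymbol v_r\le\lambda_{\max}(\boldsymbol B)\operatorname{tr}(\boldsymbol X).\tag{2}$$

## 2. Exact MISDP Formulation (I)

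Recording the permitted support of $\boldsymbol x$ in a binary vector turns SPCA (1) into

$$w^*=\max_{\boldsymbol z\in Z\setminus\{\boldsymbol 0\}}\phi(\boldsymbol z),\qquad \phi(\boldsymbol z):=\max_{\boldsymbol x\in\mathbb R^n}\left\{\boldsymbol x^\top\boldsymbol A\boldsymbol x:\|\boldsymbol x\|_2=1,\ |x_i|\le z_i,\ \forall i\in[n]\right\}.\tag{3}$$

### 2.1. A Direct Proof of the Equivalence

**Lemma 1** *Every nonzero $\boldsymbol z\in Z$ satisfies $\phi(\boldsymbol z)=\lambda_{\max}(\boldsymbol M(\boldsymbol z))$. Consequently,*

$$w^*=\max_{\boldsymbol z\in Z}\lambda_{\max}(\boldsymbol M(\boldsymbol z))=\max_{\boldsymbol z\in Z,\ \|\boldsymbol u\|_2=1}\ \sum_{i\in[n]}z_i(\boldsymbol c_i^\top\boldsymbol u)^2.\tag{4}$$

*Proof.* Maximize $(\boldsymbol u^\top\boldsymbol C\boldsymbol x)^2$ over unit vectors $\boldsymbol u\in\mathbb R^d$ and unit vectors $\boldsymbol x$ that vanish outside the support of $\boldsymbol z$. By Cauchy–Schwarz, maximizing first over $\boldsymbol u$ leaves $\|\boldsymbol C\boldsymbol x\|_2^2=\boldsymbol x^\top\boldsymbol A\boldsymbol x$. Maximizing first over $\boldsymbol x$ leaves $\sum_iz_i(\boldsymbol c_i^\top\boldsymbol u)^2=\boldsymbol u^\top\boldsymbol M(\boldsymbol z)\boldsymbol u$. Both orders give the same maximum. Allowing $\boldsymbol z=\boldsymbol 0$ in (4) only adds the value $0\le w^*$. □

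**Theorem 1** *SPCA is equivalent to the MISDP*

$$w^*=\max_{\substack{\boldsymbol z\in Z,\\ \boldsymbol X,\boldsymbol W_1,\dots,\boldsymbol W_n\in\mathcal S^d_+}}\Big\{\sum_{i\in[n]}\boldsymbol c_i^\top\boldsymbol W_i\boldsymbol c_i:\operatorname{tr}(\boldsymbol X)=1,\ \boldsymbol X\succeq\boldsymbol W_i,\ \operatorname{tr}(\boldsymbol W_i)=z_i,\ \forall i\in[n]\Big\}.\tag{5}$$

*Moreover, problems (3) and (5) have equal values at each fixed nonzero $\boldsymbol z\in Z$.*

*Proof.* Fix $\boldsymbol z\in Z$. Every feasible point has $\boldsymbol W_i\preceq z_i\boldsymbol X$: this is a constraint if $z_i=1$, and zero trace forces $\boldsymbol W_i=\boldsymbol 0$ if $z_i=0$. By (2), the objective is therefore at most $\operatorname{tr}(\boldsymbol M(\boldsymbol z)\boldsymbol X)\le\lambda_{\max}(\boldsymbol M(\boldsymbol z))$. The feasible point $\boldsymbol X=\boldsymbol u\boldsymbol u^\top$, $\boldsymbol W_i=z_i\boldsymbol X$ attains this bound when $\boldsymbol u$ is a unit leading eigenvector of $\boldsymbol M(\boldsymbol z)$. Lemma 1 finishes the proof. □

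For $k=n$, Theorem 1 amounts to $\lambda_{\max}(\boldsymbol C^\top\boldsymbol C)=\lambda_{\max}(\boldsymbol C\boldsymbol C^\top)$. Thus any proof must establish or quote some form of Lemma 1.

### 2.2. Cuts and Optimality Gaps without Duality

For $\boldsymbol z\in\overline Z$, let $H_1(\boldsymbol z)$ be the maximum in (5) over the matrix variables alone, and define

$$\overline H_1(\boldsymbol z):=\min_{\boldsymbol t\in[0,1]^n}\Big\{\lambda_{\max}(\boldsymbol M(\boldsymbol t))+\sum_{i\in[n]}(1-t_i)z_i\|\boldsymbol c_i\|_2^2\Big\}.\tag{6}$$

The substitution $\mu_i=(1-t_i)\|\boldsymbol c_i\|_2^2$ shows that this is the function in [9, equation (12)]. The form (6) also makes sense when some $\boldsymbol c_i=\boldsymbol 0$. The two continuous relaxations are $\overline w_1:=\max_{\boldsymbol z\in\overline Z}H_1(\boldsymbol z)$ and $\overline w_2:=\max_{\boldsymbol z\in\overline Z}\overline H_1(\boldsymbol z)$.

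**Theorem 2** *The functions $H_1$ and $\overline H_1$ satisfy:*

*(i) $H_1(\boldsymbol z)\le\overline H_1(\boldsymbol z)$ for all $\boldsymbol z\in\overline Z$;*

*(ii) $H_1(\boldsymbol z)=\overline H_1(\boldsymbol z)=\lambda_{\max}(\boldsymbol M(\boldsymbol z))$ for all $\boldsymbol z\in Z$; and*

*(iii) $w^*\le\overline w_1\le\overline w_2\le\min\{k,n/k\}\,w^*$.*

*Proof.* **Part (i).** At a feasible point, $\boldsymbol c_i^\top\boldsymbol W_i\boldsymbol c_i$ is at most $\boldsymbol c_i^\top\boldsymbol X\boldsymbol c_i$. By (2), it is also at most $\|\boldsymbol c_i\|_2^2\operatorname{tr}(\boldsymbol W_i)=z_i\|\boldsymbol c_i\|_2^2$. Average these bounds with weights $t_i$ and $1-t_i$, sum over $i$, and apply (2) to $\operatorname{tr}(\boldsymbol M(\boldsymbol t)\boldsymbol X)$. This gives

$$H_1(\boldsymbol z)\le\lambda_{\max}(\boldsymbol M(\boldsymbol t))+\sum_{i\in[n]}(1-t_i)z_i\|\boldsymbol c_i\|_2^2,\qquad\forall\boldsymbol t\in[0,1]^n.\tag{7}$$

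**Part (ii).** For binary $\boldsymbol z$, the choice $\boldsymbol t=\boldsymbol z$ makes the sum in (6) vanish. Thus $\overline H_1(\boldsymbol z)\le\lambda_{\max}(\boldsymbol M(\boldsymbol z))=H_1(\boldsymbol z)$, where the equality comes from the proof of Theorem 1. Part (i) gives the reverse inequality.

**Part (iii).** The first two inequalities follow from Theorem 1 and Part (i). Coordinate vectors are feasible in (1), so $\|\boldsymbol c_i\|_2^2=A_{ii}\le w^*$. Hence $\boldsymbol t=\boldsymbol 0$ gives $\overline H_1(\boldsymbol z)\le kw^*$.

The choice $\boldsymbol t=(1,\dots,1)$ gives $\overline H_1(\boldsymbol z)\le\sum_{i\in[n]}(\boldsymbol c_i^\top\boldsymbol u)^2$ for some unit vector $\boldsymbol u$. By (4), the $k$ largest of these $n$ terms total at most $w^*$. The whole sum is therefore at most $(n/k)w^*$. □

We add two remarks on inequality (7).

(a) Let $\boldsymbol t$ be the indicator vector of a nonempty set $S$ with $|S|\le k$, and let $\boldsymbol A_{S,S}$ be the corresponding principal submatrix. By Lemma 1, inequality (7) becomes
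$$H_1(\boldsymbol z)\le\lambda_{\max}(\boldsymbol A_{S,S})+\sum_{i\notin S}\|\boldsymbol c_i\|_2^2z_i,$$
with equality at $\boldsymbol z=\boldsymbol t$. These are the closed-form Benders cuts of [9, equation (11)].

(b) Inequality (7) is what weak duality gives at the dual points used in [9]. The strong duality statement in [9, proposition 2(i)] is needed neither for Theorem 2 nor for the cuts, and we do not reprove it.

The crude choice $\boldsymbol t=\boldsymbol 0$ loses nothing in the worst case, as the next example shows.

**Example 1** *Fix $k\ge2$ and $r\ge1$. For $j\in[k]$, let $\boldsymbol R_j$ be the $2\times2$ rotation through the angle $j\pi/(2k)$. Set $d=2^r$, $n=kd$, and $\boldsymbol C=[\boldsymbol R_1^{\otimes r}\ \cdots\ \boldsymbol R_k^{\otimes r}]$, where $\otimes r$ denotes the $r$-th Kronecker power.*

**Proposition 1** *In Example 1, both $\overline w_1/w^*$ and $\overline w_2/w^*$ tend to $k$ as $r\to\infty$.*

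*Proof.* All columns of $\boldsymbol C$ are unit vectors. Thus $z_i=1/d$, $\boldsymbol X=\boldsymbol I_d/d$, $\boldsymbol W_i=\boldsymbol c_i\boldsymbol c_i^\top/d$ is feasible for the relaxation, and $\overline w_1\ge n/d=k$.

The blocks of $\boldsymbol A$ are $(\boldsymbol R_j^\top\boldsymbol R_\ell)^{\otimes r}$, and the diagonal blocks are identity matrices. For $j\ne\ell$, the entries of $\boldsymbol R_j^\top\boldsymbol R_\ell$ have modulus at most $\rho:=\cos(\pi/(2k))<1$. Every $\boldsymbol x$ feasible in (1) therefore satisfies
$$\boldsymbol x^\top\boldsymbol A\boldsymbol x\le1+\rho^r(\|\boldsymbol x\|_1^2-1)\le1+(k-1)\rho^r.$$
With Theorem 2, this yields $k/(1+(k-1)\rho^r)\le\overline w_1/w^*\le\overline w_2/w^*\le k$. □

## 3. Exact MISDP Formulation (II)

The second formulation works with $\boldsymbol A$ itself. The decomposition argument of [4] verifies it directly.

**Theorem 3** *SPCA is equivalent to the MISDP*

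$$w^*=\max_{\boldsymbol z\in Z,\ \boldsymbol X\in\mathcal S^n_+}\Big\{\operatorname{tr}(\boldsymbol A\boldsymbol X):\operatorname{tr}(\boldsymbol X)=1,\ \sum_{j\in[n]}X_{ij}^2\le X_{ii}z_i,\ \Big(\sum_{j\in[n]}|X_{ij}|\Big)^2\le kX_{ii}z_i,\ \forall i\in[n]\Big\}.\tag{8}$$

*Proof.* If $(\boldsymbol z,\boldsymbol x)$ is feasible in (3), then $x_i^2=x_i^2z_i$ and $\|\boldsymbol x\|_1^2\le k$. Hence $(\boldsymbol z,\boldsymbol x\boldsymbol x^\top)$ is feasible in (8) with the same value.

Conversely, let $(\boldsymbol z,\boldsymbol X)$ be feasible in (8), and write $\boldsymbol X=\sum_r\boldsymbol v_r\boldsymbol v_r^\top$. If $z_i=0$, then $X_{ii}=0$, so every $\boldsymbol v_r$ vanishes in coordinate $i$. Thus $\boldsymbol z\neq\boldsymbol 0$ and $\operatorname{tr}(\boldsymbol A\boldsymbol X)\le\phi(\boldsymbol z)\sum_r\|\boldsymbol v_r\|_2^2=\phi(\boldsymbol z)$. □

## 4. The MILP Formulation and Its Accuracy

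Fix $\epsilon>0$ and bounds $w_L\le w^*\le w_U$. Put $m:=\lceil\log_2((w_U-w_L)/\epsilon)\rceil$, with $m:=0$ if $w_U-w_L\le\epsilon$. The MILP of [9] has a scalar variable $w$, vector variables $\boldsymbol x,\boldsymbol\delta_{i1},\boldsymbol\delta_{i2},\boldsymbol\sigma_j,\boldsymbol\mu_{\ell1},\boldsymbol\mu_{\ell2}\in\mathbb R^d$, and binary variables $\boldsymbol z\in Z$, $\boldsymbol y\in\{0,1\}^d$, $\boldsymbol\alpha\in\{0,1\}^m$. Its value $\widehat w(\epsilon)$ is the maximum of $w$ subject to

$$\boldsymbol x=\boldsymbol\delta_{i1}+\boldsymbol\delta_{i2},\quad\|\boldsymbol\delta_{i1}\|_\infty\le z_i,\quad\|\boldsymbol\delta_{i2}\|_\infty\le1-z_i,\quad\forall i\in[n],\tag{9a}$$

$$\boldsymbol x=\sum_{j\in[d]}\boldsymbol\sigma_j,\quad\sum_{j\in[d]}y_j=1,\quad\|\boldsymbol\sigma_j\|_\infty\le y_j,\quad\sigma_{jj}=y_j,\quad\forall j\in[d],\tag{9b}$$

$$\boldsymbol x=\boldsymbol\mu_{\ell1}+\boldsymbol\mu_{\ell2},\quad\|\boldsymbol\mu_{\ell1}\|_\infty\le\alpha_\ell,\quad\|\boldsymbol\mu_{\ell2}\|_\infty\le1-\alpha_\ell,\quad\forall\ell\in[m],\tag{9c}$$

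$$w=w_U-(w_U-w_L)\sum_{\ell\in[m]}2^{-\ell}\alpha_\ell,\tag{9d}$$

$$\Big\|\sum_{i\in[n]}\boldsymbol c_i\boldsymbol c_i^\top\boldsymbol\delta_{i1}-w_U\boldsymbol x+(w_U-w_L)\sum_{\ell\in[m]}2^{-\ell}\boldsymbol\mu_{\ell1}\Big\|_\infty\le\epsilon.\tag{9e}$$

**Theorem 4** *The MILP (9) is feasible, and $0\le\widehat w(\epsilon)-w^*\le\epsilon\sqrt d$.*

*Proof.* Constraint (9b) can be met exactly when $\|\boldsymbol x\|_\infty\le1$ and some $x_j=1$. For such $\boldsymbol x$, constraints (9a) and (9c) have unique solutions, with $\boldsymbol\delta_{i1}=z_i\boldsymbol x$ and $\boldsymbol\mu_{\ell1}=\alpha_\ell\boldsymbol x$. Constraint (9d) lets $w$ range over the grid $w_L+h,w_L+2h,\dots,w_U$, where $h:=2^{-m}(w_U-w_L)\le\epsilon$. Constraint (9e) then reads

$$\|w\boldsymbol x-\boldsymbol M(\boldsymbol z)\boldsymbol x\|_\infty\le\epsilon.\tag{10}$$

By (4), there are $\boldsymbol z\in Z$ and $\boldsymbol x\ne\boldsymbol 0$ with $\boldsymbol M(\boldsymbol z)\boldsymbol x=w^*\boldsymbol x$. Divide $\boldsymbol x$ by an entry of largest modulus, and round $w^*$ up to a grid point $w$. The left side of (10) is then $w-w^*\le h\le\epsilon$, so $\widehat w(\epsilon)\ge w^*$.

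At any feasible point, (4), (10), and $\|\boldsymbol x\|_2\ge1$ give

$$(w-w^*)\|\boldsymbol x\|_2^2\le\boldsymbol x^\top\big(w\boldsymbol x-\boldsymbol M(\boldsymbol z)\boldsymbol x\big)\le\epsilon\|\boldsymbol x\|_1\le\epsilon\sqrt d\,\|\boldsymbol x\|_2^2.\tag{11}$$

Dividing by $\|\boldsymbol x\|_2^2$ completes the proof. □

Two remarks compare Theorem 4 with its original form.

(i) The lower bound in [9, theorem 4] is printed as $\epsilon\le\widehat w(\epsilon)-w^*$, whereas the proof given there concludes $-\epsilon\le\widehat w(\epsilon)-w^*$. The printed bound fails when $w_U=w^*$, because $\widehat w(\epsilon)\le w_U$. Our bound $0$ implies the intended one, and the same case shows that it is best possible.

(ii) The factor $\sqrt d$ can be replaced by $\kappa:=(1+\sqrt d)/2$. One coordinate of $\boldsymbol x$ equals $1$, and each of the others satisfies $|x_i|\le\kappa x_i^2+1/(4\kappa)$. Since $(d-1)/(4\kappa)=\kappa-1$, summing gives
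$$\|\boldsymbol x\|_1\le1+\kappa(\|\boldsymbol x\|_2^2-1)+(\kappa-1)=\kappa\|\boldsymbol x\|_2^2.$$
Using this in the last step of (11) yields $\widehat w(\epsilon)-w^*\le\epsilon(1+\sqrt d)/2$.

## 5. Conclusion

The main MISDP of Li and Xie is exact because two maxima can be exchanged and because $\boldsymbol W_i\preceq z_i\boldsymbol X$ at binary points. Its cuts and optimality gaps are substitutions in the single bound (7), and the upper error bound of the MILP is the single estimate (11). By Proposition 1, a worst-case guarantee that depends only on $k$ and is smaller than $k$ requires a stronger relaxation than those of Section 2.
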